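\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newtheorem{defn}{\bf Definition}
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]

\newcommand{\evec}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\bigskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf
Path-Based Bounds on the Gap Between\\ Decoupled and Local Network Identifiability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

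\begin{abstract}
Decoupled identifiability is a relaxation of local identifiability, used to derive path-based conditions for dynamical networks with partial excitation and measurement. Each of the two notions requires a matrix to have full rank. We ask by how much the decoupled rank can exceed the local rank, which counts the parameters that the data determine. We work at a single frequency, with generic values on both known and unknown edges.

We prove that the ratio of the two ranks is at most the largest number $\ell$ of distinct unknown edges on a walk, and that this bound is best possible for every $\ell$. For every $m\ge2$, there is a decoupled-identifiable network with $m$ excitations in which the data determine less than a fraction $2/\sqrt m$ of the parameters, and no unknown edge is locally identifiable. The ratio can also grow as a power of the number of unknown edges. These examples contain known edges, and loops of nodes that are neither excited nor measured. If every node is excited or measured, the ratio is at most 3.
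\end{abstract}

\section{INTRODUCTION}

This paper compares two tests for the identifiability of a linear dynamical network. The network is a known directed graph on $n$ nodes, whose signals obey
\begin{align} \label{eq:model}
\begin{split}
    w(t) &= G(q)\,w(t) + B\,r(t),\\
    y(t) &= C\,w(t).
\end{split}
\end{align}
The entry $G_{ij}(q)$ is the transfer function of the edge $j\to i$, and is zero if this edge is absent. The columns of $B$ are the unit vectors of the $n_B$ excited nodes $\cB$, and the rows of $C$ are those of the $n_C$ measured nodes $\cC$. A node outside $\cB\cup\cC$ is \emph{hidden}. Some transfer functions are given. The other edges form the set $E^\Delta$ of unknown edges, and we write $N=|E^\Delta|$. The goal is to recover their transfer functions from the input-output matrix $C(I-G)^{-1}B$.

\medskip

When all nodes are excited, or all are measured, generic identifiability is characterized by rank conditions and by vertex-disjoint paths \cite{weerts2018,hendrickx2019,cheng2022}. Under partial excitation and measurement, there are necessary conditions \cite{bazanella2019,cheng2023} and results for special topologies such as isolated loops \cite{mapurunga2022}. For arbitrary topologies, Legat and Hendrickx \cite{legat2020} showed that \emph{local} identifiability is decided by the rank of a Jacobian matrix $K$. Hansson \cite{hansson2026} recently proved that this notion is strictly weaker than global identifiability.

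\medskip

The network matrix enters $K$ twice: on the way from the excitations to an unknown edge, and on the way from that edge to the measurements. In \cite{legat2021}, the unknown edges receive independent values in these two occurrences. This gives a matrix $\hat K$ and the notion of \emph{decoupled} identifiability, which is necessary for local identifiability. The path-based conditions of \cite{legat2021} concern this relaxation, and it is through this relaxation that the characterization of \cite{legat2023} applies to general networks; see also \cite{legat2025}. The two notions agreed on $10^6$ random networks \cite{legat2021}, and their equivalence was left open in \cite{legat2021,legat2023}.

\medskip

We ask a quantitative question which, to our knowledge, has not been considered: \emph{how much of a network is guaranteed to be identifiable once it passes the decoupled test?} The generic rank $\rho$ of $K$ is the number of independent parameters that the data determine, and the generic rank $\hat\rho$ of $\hat K$ is an upper estimate of it. The question is thus how large $\hat\rho/\rho$ can be.

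\medskip

Let $\ell$ be the largest number of distinct unknown edges on a walk. Our main result is that
\begin{align*}
    \rho\ \le\ \hat\rho\ \le\ \ell\,\rho,
\end{align*}
and that the factor $\ell$ cannot be improved for any $\ell$ (Theorems~\ref{thm:upper} and \ref{thm:sharp}). In particular, the two notions are not equivalent, even up to a constant factor. The ratio can exceed $\sqrt{n_B}/2$ (Corollary~\ref{corol:sqrt}), and it can grow as a power of $N$ (Theorem~\ref{thm:poly}). Such losses require hidden nodes: without them, $\hat\rho\le3\rho$. It follows that a decoupled-identifiable network with no known edge has $\rho\ge N/3$.

\medskip

Our examples consist of many hidden loops that share their excitations and measurements. The sharing follows a family of induced matchings, a structure that goes back to Ruzsa and Szemer\'edi \cite{ruzsa1978} and is closely related to the placement delivery arrays of coded caching \cite{yan2017}. The family used in Theorem~\ref{thm:sharp} is that of Maddah-Ali and Niesen \cite{maddah2014}. The one in Theorem~\ref{thm:poly} is a sparse relative of a construction of Alon, Moitra and Sudakov \cite{alon2011}. We also let unknown edges absorb selected entries of the data, a device used with return edges in \cite{hansson2026}.

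\medskip
\noindent\textbf{Assumptions}:
As in \cite{legat2020,legat2021,legat2023}, noise is not exploited, the input-output matrix is known exactly, and we work at one frequency. Each edge then carries a complex number, its \emph{gain}. We only consider matrices $G$ for which $T(G)=(I-G)^{-1}$ exists. Unless stated otherwise, \emph{the known gains are generic too}, as for the path-based conditions of \cite[Sec.~IV]{legat2021}. Section~\ref{sec:discussion} shows that the bound $\hat\rho\le\ell\rho$ needs this assumption. All proofs are in the Appendix.

\medskip

\section{LOCAL AND DECOUPLED RANKS}
\label{sec:ranks}

We first recall the two notions from \cite{legat2020,legat2021}.

\medskip

\begin{defn}
An unknown edge is \emph{locally identifiable} at $G$ if it has the same gain in $G$ and in every sufficiently close $\tilde G$ that has the same graph and known gains and satisfies $C\,T(\tilde G)B=C\,T(G)B$. The network is locally identifiable at $G$ if all its unknown edges are.
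\end{defn}

\medskip

\begin{defn}
Let $G$ and $G'$ have the same graph and known gains. The network is \emph{decoupled-identifiable} at $(G,G')$ if $\Delta=0$ is the only matrix supported on the unknown edges such that $C\,T(G)\,\Delta\,T(G')\,B=0$.
\end{defn}

\medskip

For an edge $\alpha$ with tail $j$ and head $i$, let
\begin{align*}
    u_\alpha(G)=B^\top T(G)^\top\evec_j,\qquad v_\alpha(G)=C\,T(G)\,\evec_i,
\end{align*}
where $\evec_i$ is the $i$-th unit vector. These vectors collect the transfers from the excitations to the tail, and from the head to the measurements. For $A\subseteq E^\Delta$, define
\begin{align} \label{eq:K}
\begin{split}
    \hat K_A(G,G')&=\big[\,u_\alpha(G')\otimes v_\alpha(G)\,\big]_{\alpha\in A},\\
    K_A(G)&=\hat K_A(G,G).
\end{split}
\end{align}
There is one row for each pair $(b,c)\in\cB\times\cC$, and one column for each edge of $A$. We omit $A$ when $A=E^\Delta$. Then $\hat K$ is the matrix of the map $\Delta\mapsto C\,T(G)\Delta T(G')B$, and $K$ is the Jacobian of $C\,T(G)B$ with respect to the unknown gains.

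\medskip
\noindent\textbf{Genericity:}
The minors of these matrices are rational functions of the gains. Each matrix therefore has its maximal rank for \emph{almost all} gains, that is, outside a proper algebraic set. Its rank at any particular point, zero gains allowed, is a lower bound on this generic rank.

\medskip

\begin{defn}
The \emph{local rank} $\rho(A)$ and the \emph{decoupled rank} $\hat\rho(A)$ are the generic ranks of $K_A$ and $\hat K_A$. We write $\rho=\rho(E^\Delta)$ and $\hat\rho=\hat\rho(E^\Delta)$.
\end{defn}

\medskip

\begin{prop} \cite{legat2020,legat2021} \label{prop:known}
A network is locally identifiable at almost all $G$ if and only if $\rho=N$. It is decoupled-identifiable at almost all $(G,G')$ if and only if $\hat\rho=N$.
\end{prop}

\medskip

From now on, identifiability of a network is meant in this generic sense. The local rank remains informative when $\rho<N$. Near almost every $G$, the network matrices that produce the same data form a manifold of dimension $N-\rho$. Also, $\rho$ is the largest size of a set of unknown edges that is locally identifiable once all the other edges are given.

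\medskip

The Kronecker structure of \eqref{eq:K} gives a first comparison.

\medskip

\begin{prop} \label{prop:trivial}
Every network satisfies
\begin{align*}
    \rho\ \le\ \hat\rho\ \le\ \min\{n_B,\,n_C,\,\rho\}\cdot\rho.
\end{align*}
\end{prop}

\medskip

\section{PATH-BASED UPPER BOUNDS}
\label{sec:upper}

Walks are directed, and may repeat nodes and edges.

\medskip

\begin{defn}
The \emph{depth} $\ell$ of a network is the largest number of distinct unknown edges that a single walk can traverse.
\end{defn}

\medskip

Known edges do not contribute to the depth. For instance, the separable networks of \cite{legat2023} have depth at most 1, whatever their size.

\medskip

We say that a set $A\subseteq E^\Delta$ is \emph{faithful} if $\hat\rho(A)=\rho(A)$. To prove that $A$ is faithful, we merge two generic matrices $G$ and $G'$ into a single one which, as seen from the edges of $A$, acts like $G'$ upstream and like $G$ downstream. This is possible in four situations.

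\medskip

\begin{lemma} \label{lemma:faithful}
In any network, a set $A\subseteq E^\Delta$ is faithful if one of the following holds:
\begin{enumerate}[(i)]
    \item no walk traverses two distinct edges of $A$;
    \item every edge of $A$ has a measured head;
    \item every edge of $A$ has an excited tail;
    \item every edge of $A$ has a measured tail and an excited head.
\end{enumerate}
\end{lemma}

\medskip

In case (i), the edges of $A$ may lie on cycles, so that part of the network is both upstream and downstream of them. In case (iv), the two sides are separated by a minimum cut between $\cB$ and $\cC$. Covering the unknown edges by faithful sets gives our upper bounds.

\medskip

\begin{thm} \label{thm:upper}
Consider a network of depth $\ell\ge1$ with generic known gains. Then $\hat\rho\le p\,\rho$, where one can take
\begin{enumerate}[(a)]
    \item $p=\ell$ in all cases;
    \item $p=\lceil\ell/2\rceil$ if the network is acyclic;
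    \item $p=3$ if no unknown edge is incident to a hidden node.
\end{enumerate}
If the network is decoupled-identifiable, its unknown edges can moreover be partitioned into at most $p$ sets, each of which is locally identifiable when the others are given.
\end{thm}

\medskip

The partition is read off the graph. When $p=1$, decoupled and local identifiability are equivalent. This is the case for all networks of depth 1 and all acyclic networks of depth 2.

\medskip

If all edges are unknown, identifiability requires each non-isolated node to be excited or measured \cite{bazanella2019}. The same is true of decoupled identifiability, so case (c) applies.

\medskip

\begin{corol} \label{corol:third}
A decoupled-identifiable network in which all edges are unknown satisfies $\rho\ge N/3$.
\end{corol}

\medskip

\section{NETWORKS WITH A LARGE GAP}
\label{sec:lower}

On an isolated cycle, the transfer from a node to itself is the same at every node: it equals $1/(1-\pi)$, where $\pi$ is the product of the gains. Observing it at $s$ nodes reveals only one parameter. The decoupled test does not see this coincidence, and counts $s$ parameters.

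\medskip

\begin{example} \label{ex:small}
For the network of Fig.~\ref{fig:small}, with $\pi=x_1x_2$,
\begin{align*}
    C\,TB=\begin{bmatrix}0&d_1\\ d_2&0\end{bmatrix}
    +\frac1{1-\pi}\begin{bmatrix}f_1g_1&f_2g_1x_2\\ f_1g_2x_1&f_2g_2\end{bmatrix}.
\end{align*}
The unknown gains $d_1$ and $d_2$ can match any off-diagonal entries, and both diagonal entries give $\pi$. Hence $\rho=3$. Proposition~\ref{prop:pattern} below shows that $\hat\rho=4=N$.
\end{example}

\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,line width=0.3mm,
    nd/.style={circle,draw,minimum size=7mm,inner sep=0pt},
    unk/.style={dashed,blue!70!black}]
  \node[nd] (b1) at (0,1.9)   {$b_1$};
  \node[nd] (z1) at (2.4,1.9) {$z_1$};
  \node[nd] (c1) at (4.8,1.9) {$c_1$};
  \node[nd] (c2) at (0,0)     {$c_2$};
  \node[nd] (z2) at (2.4,0)   {$z_2$};
  \node[nd] (b2) at (4.8,0)   {$b_2$};
  \path (b1) edge node[above] {$f_1$} (z1)
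        (z1) edge node[above] {$g_1$} (c1)
        (b2) edge node[below] {$f_2$} (z2)
        (z2) edge node[below] {$g_2$} (c2)
        (z1) edge[unk,bend left] node[right] {$x_1$} (z2)
        (z2) edge[unk,bend left] node[left]  {$x_2$} (z1)
        (b1) edge[unk] node[left]  {$d_2$} (c2)
        (b2) edge[unk] node[right] {$d_1$} (c1);
\end{tikzpicture}
\caption{One hidden loop and two bypasses. Nodes $b_1,b_2$ are excited and $c_1,c_2$ are measured. Dashed edges are unknown.}
\label{fig:small}
\end{figure}

\medskip

Lengthening the loop does not increase the ratio. A loop with $s$ nodes needs $s(s-1)$ direct edges to absorb its off-diagonal entries, and these edges count in both ranks. The remedy is to use many loops, and to let each direct edge serve many of them.

\medskip

\begin{defn} \label{def:pattern}
A \emph{pattern} on two disjoint finite sets $\cB$ and $\cC$ consists of pairwise disjoint subsets $P,M_1,\dots,M_t$ of $\cB\times\cC$, with $t\ge1$, such that each \emph{group} $M_h=\{(b_1,c_1),\dots,(b_s,c_s)\}$ has size $s\ge2$ and satisfies
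\begin{align} \label{eq:cross}
    (b_i,c_j)\in P\qquad\text{for all } i\ne j.
\end{align}
\end{defn}

\medskip

The $b_i$ of a group are distinct, since $b_i=b_j$ would put $(b_j,c_j)$ in $P$. So are the $c_i$. Each group is thus an induced matching in the bipartite graph formed by the pairs outside $P$.

\medskip

\begin{defn} \label{def:network}
The \emph{network of a pattern} has excited nodes $\cB$ and measured nodes $\cC$, and contains:
\begin{itemize}
    \item for each $(b,c)\in P$, an unknown edge $b\to c$, called a \emph{bypass};
    \item for each group $\{(b_1,c_1),\dots,(b_s,c_s)\}$, a \emph{loop} of unknown edges $z_1\to z_2\to\dots\to z_s\to z_1$ on $s$ new hidden nodes, with known edges $b_i\to z_i$ and $z_i\to c_i$ for all $i$.
\end{itemize}
\end{defn}

\medskip

The excited nodes are sources and the measured nodes are sinks. A walk therefore meets at most one loop, and the depth is the size of the largest group.

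\medskip

\begin{prop} \label{prop:pattern}
The network of a pattern is decoupled-identifiable, and
\begin{align*}
    \hat\rho=N=|P|+\sum_{h=1}^t|M_h|,\qquad \rho=|P|+t.
\end{align*}
The generic ranks keep these values if the known gains are fixed at arbitrary nonzero values.
\end{prop}

\medskip

It remains to find patterns with large groups and few bypasses. In the next theorem, $\cB=\{1,\dots,m\}$, and $\cC$ is the set of subsets of $\cB$ of size $\ell-1$. Following \cite{maddah2014}, we take
\begin{align} \label{eq:subsets}
\begin{split}
    P&=\{(b,c): b\in c\},\\
    M_S&=\{(b,S\setminus\{b\}): b\in S\},
\end{split}
\end{align}
with one group $M_S$ for each subset $S\subseteq\cB$ of size $\ell$.

\medskip

\begin{thm} \label{thm:sharp}
For all $m\ge\ell\ge2$, there is a decoupled-identifiable network of depth $\ell$, with $n_B=m$ excitations and $N=n_Bn_C$ unknown edges, such that
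\begin{align} \label{eq:ratio}
    \frac{\rho}{\hat\rho}=\frac\rho N=\frac1\ell\left(1+\frac{(\ell-1)^2}{m}\right).
\end{align}
Whenever all gains are nonzero, none of its unknown edges is locally identifiable.
\end{thm}

\medskip

Letting $m\to\infty$, or choosing $\ell=\lceil\sqrt m\,\rceil$, gives the following. The suprema are over networks with $\rho>0$.

\medskip

\begin{corol} \label{corol:sqrt}
With generic known gains, the supremum of $\hat\rho/\rho$
\begin{enumerate}[(a)]
    \item over networks of depth $\ell\ge1$ is exactly $\ell$;
    \item over networks with $m\ge2$ excitations is larger than $\sqrt m/2$, and at most $m$.
\end{enumerate}
\end{corol}

\medskip

The networks of Theorem~\ref{thm:sharp} are at least exponentially large in terms of their ratio. A different pattern gives a polynomial gap.

\medskip

\begin{thm} \label{thm:poly}
There are decoupled-identifiable networks with arbitrarily large $\rho$ such that
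\begin{align*}
    N=\hat\rho\ \ge\ \tfrac15\,\rho^{1.09}.
\end{align*}
\end{thm}

\medskip

By Proposition~\ref{prop:trivial}, no exponent larger than 2 is possible.

\medskip

\section{DISCUSSION}
\label{sec:discussion}

The networks of Theorem~\ref{thm:sharp} have exactly $n_Bn_C$ unknown edges, which is the case treated in \cite{legat2021,legat2023}. Being decoupled-identifiable, they satisfy all the necessary conditions that these papers derive from the decoupled network, and any future refinement of them that is still necessary for decoupled identifiability. Such conditions cannot by themselves guarantee that a single edge, or a fixed fraction of the parameters, can be recovered. Decoupled identifiability does guarantee a fixed fraction when the depth is bounded or when there is no hidden node.

\medskip

The proof of Theorem~\ref{thm:upper}(a) adjusts gains on edges that may be known, and so uses their genericity. This assumption cannot be dropped.

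\medskip

\begin{prop} \label{prop:special}
If all known gains are fixed at 1, and ranks are taken for generic unknown gains, then $\rank\hat K/\rank K$ is unbounded over networks of depth 2.
\end{prop}

\medskip

Corollary~\ref{corol:sqrt}(b) leaves a gap between $\sqrt m$ and $m$. A better choice of pattern cannot close it, because \eqref{eq:subsets} is already asymptotically optimal.

\medskip

\begin{prop} \label{prop:limit}
The network of any pattern with $m$ excitations satisfies $\hat\rho/\rho\le(\sqrt{m+1}+1)/2$.
\end{prop}

\medskip

Finally, a polynomial gap also occurs with $n_B=n_C$ and $N=n_Bn_C$. By \cite[Thm.~2.21 and the remarks after it]{alon2011}, for infinitely many $m$ there is a bipartite graph on $m+m$ vertices that misses $O(m^{1.942})$ edges, and whose edges are partitioned into $O(m^{1.942})$ induced matchings. Put the missing edges and the matchings of size one in $P$, and take the other matchings as groups. Proposition~\ref{prop:pattern} then gives $\hat\rho=N=m^2$ and $\rho=O(N^{0.971})$.

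\medskip

\section{CONCLUSION}

We asked how much the decoupled test can overestimate the number of identifiable parameters of a network. For generic gains and depth $\ell$, the worst-case factor is exactly $\ell$. It is approached by hidden loops that share their excitations and measurements, while the factor is at most 3 without hidden nodes.

\medskip

Three questions remain. We do not know whether the ratio is bounded by an absolute constant on acyclic networks, nor what the best constant is in Theorem~\ref{thm:upper}(c). We also do not know whether $\hat\rho/\rho=O(\sqrt{n_B})$ holds for all networks, as it does for those built from patterns.

\medskip

\appendix

\subsection{Proof of Section \ref{sec:ranks}}

\textbf{Proof of Proposition \ref{prop:trivial}:}
Taking $G'=G$ shows that $\rho(A)\le\hat\rho(A)$ for every $A$.

For the upper bound, discard the edges for which $u_\alpha$ or $v_\alpha$ vanishes identically, as their columns are zero in both matrices. Let $d_u\le n_B$ and $d_v\le n_C$ be the generic dimensions of the spans of the remaining $u_\alpha$ and $v_\alpha$. By \eqref{eq:K}, $\hat\rho\le d_ud_v$. Products $u_\alpha\otimes v_\alpha$ with nonzero $u_\alpha$ and independent $v_\alpha$ are independent, so $\rho\ge d_v$. Likewise $\rho\ge d_u$. Hence $d_ud_v$ is at most each of $n_B\rho$, $n_C\rho$ and $\rho^2$.
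\done

\subsection{Proofs of Section \ref{sec:upper}}

We use the following result \cite{woude1991,hendrickx2019}. When all gains are generic, the rank of the submatrix of $T$ with columns $\mathcal J$ and rows $\mathcal I$ is the maximum number of vertex-disjoint paths from $\mathcal J$ to $\mathcal I$. By Menger's theorem, this is also the minimum size of a set of nodes that meets every path from $\mathcal J$ to $\mathcal I$. Paths of length zero are allowed. In particular, $T_{ij}$ is generically nonzero if $i$ is reachable from $j$, and is identically zero otherwise.

\bigskip

\textbf{Proof of Lemma \ref{lemma:faithful}:}
In each case we construct, for almost all $(G,G')$, a matrix $H$ supported on the edges of the graph such that
\begin{align} \label{eq:goal}
    \rank K_A(H)=\rank\hat K_A(G,G').
\end{align}
The known gains of $H$ may differ from those of $G$. Since $\rho(A)$ is the maximal rank over all gains, \eqref{eq:goal} gives $\hat\rho(A)\le\rho(A)$, as required.

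\medskip

\emph{Case (i).} For each measured node $c$, add a new node $c^*$ and a known edge $c\to c^*$, and measure $c^*$ instead of $c$. This multiplies the rows of $K_A$ and $\hat K_A$ by the new gains, and changes neither the generic ranks nor the hypothesis. We may thus assume that all measured nodes are sinks.

Let $W$ be the set of nodes from which the tail of some edge of $A$ is reachable, these tails included, and let $Y$ be its complement. No edge goes from $Y$ to $W$. Every node of $W$ has an outgoing edge, so $\cC\subseteq Y$. In block form,
\begin{align*}
    T=\begin{bmatrix}T_{WW}&0\\ T_{YY}G_{YW}T_{WW}&T_{YY}\end{bmatrix},
\end{align*}
where $T_{WW}=(I-G_{WW})^{-1}$ and $T_{YY}=(I-G_{YY})^{-1}$.

Let $\alpha\in A$ have head $i_\alpha$. Its tail is in $W$, so $u_\alpha$ depends only on $G_{WW}$. If $i_\alpha\in Y$, then $v_\alpha$ depends only on $G_{YY}$. If $i_\alpha\in W$, let $W_\alpha$ be the set of nodes of $W$ reachable from $i_\alpha$. Then
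\begin{align} \label{eq:exit}
    v_\alpha=\sum_{x\in W_\alpha}\ \sum_{y\in Y}(C\,T\evec_y)\,G_{yx}\,T_{x i_\alpha},
\end{align}
where $C\,T\evec_y$ depends only on $G_{YY}$, and $T_{xi_\alpha}$ only on $G_{WW}$.

The sets $W_\alpha$ are pairwise disjoint. Indeed, a node $x\in W$ reaches the tail of some $\beta\in A$. If $x\in W_\alpha$, then a walk traverses $\alpha$ and later $\beta$, which forces $\alpha=\beta$.

We can therefore define $H$ by $H_{WW}=G'_{WW}$, $H_{YY}=G_{YY}$ and
\begin{align*}
    H_{yx}=G_{yx}\,\frac{T_{xi_\alpha}(G)}{T_{xi_\alpha}(G')}\qquad(x\in W_\alpha,\ y\in Y),
\end{align*}
its other entries being those of $G$. The denominators are generically nonzero, because $x$ is reachable from $i_\alpha$. The matrix $I-H$ is block triangular with invertible diagonal blocks. For every $\alpha\in A$ we have $u_\alpha(H)=u_\alpha(G')$. We also have $v_\alpha(H)=v_\alpha(G)$: this is immediate if $i_\alpha\in Y$, and follows from \eqref{eq:exit} otherwise. Thus $K_A(H)=\hat K_A(G,G')$.

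\medskip

\emph{Cases (ii) and (iii).} The matrix $C\,T(G)C^\top$ equals $I$ at $G=0$, so it is generically invertible. Whenever it is invertible, the vectors $C\,T(G)\evec_c$ with $c\in\cC$ are independent. In case (ii), the rank of $\hat K_A(G,G')$ is then
\begin{align*}
    \sum_{c\in\cC}\dim\spn\{u_\alpha(G'):\alpha\in A\text{ has head }c\}.
\end{align*}
This does not depend on $G$, so $H=G'$ satisfies \eqref{eq:goal}. Case (iii) is symmetric, with $B^\top T(G')B$ and $H=G$.

\medskip

\emph{Case (iv).} Let $F=C\,TB$ have generic rank $k$. For an edge $\alpha$ from $c\in\cC$ to $b\in\cB$, we have $u_\alpha=F^\top\evec_c$ and $v_\alpha=F\evec_b$. If $k=0$, all columns vanish, so assume $k\ge1$.

Choose a set $D$ of $k$ nodes meeting every path from $\cB$ to $\cC$. Let $V_1$ be the set of nodes reachable from $\cB$ by a path that avoids $D$, and let $V_2$ be the set of nodes outside $V_1\cup D$. Then $\cB\subseteq V_1\cup D$ and $\cC\subseteq V_2\cup D$, and no edge goes from $V_1$ to $V_2$. We index blocks by $1$, $D$ and $2$, and set
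\begin{align*}
    L_0=(I-G_{22})^{-1}G_{2D},\qquad R_0=G_{D1}(I-G_{11})^{-1}.
\end{align*}
Since $G_{21}=0$, the identity $(I-G)T=I$ gives $T_{2D}=L_0T_{DD}$ and $T_{21}=L_0T_{D1}$. The identity $T(I-G)=I$ gives $T_{D1}=T_{DD}R_0$. Hence
\begin{align*}
    \begin{bmatrix}T_{DD}&T_{D1}\\ T_{2D}&T_{21}\end{bmatrix}
    =\begin{bmatrix}I\\ L_0\end{bmatrix}T_{DD}\begin{bmatrix}I&R_0\end{bmatrix}.
\end{align*}
Selecting the rows $\cC$ and the columns $\cB$ yields $F=L\,T_{DD}R$. Here $L$ depends only on the edges with head in $V_2$, and $R$ only on the edges with tail in $V_1$. No edge is of both kinds.

Let $\Omega$ be the set of matrices $G$ for which the above inverses exist and $\rank F=k$. It contains almost all $G$. On $\Omega$, the matrices $LT_{DD}$ and $(T_{DD}R)^\top$ have full column rank $k$. The column of $\hat K_A(G,G')$ for the edge $c\to b$ is the image of
\begin{align} \label{eq:reduced}
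    L(G')^\top\evec_c\otimes R(G)\evec_b
\end{align}
under $(T_{DD}R)(G')^\top\otimes(LT_{DD})(G)$. This map is injective and is the same for all edges. So for any $G,G'\in\Omega$, equal or not, $\hat K_A(G,G')$ has the same rank as the family \eqref{eq:reduced}.

Let $H$ agree with $G'$ on the edges with head in $V_2$, and with $G$ elsewhere. The map $(G,G')\mapsto H$ is linear and onto, so $H\in\Omega$ for almost all pairs. As $L(H)=L(G')$ and $R(H)=R(G)$, the pairs $(H,H)$ and $(G,G')$ give the same family \eqref{eq:reduced}. This proves \eqref{eq:goal}.
\done

\textbf{Proof of Theorem \ref{thm:upper}:}
It suffices to partition $E^\Delta$ into at most $p$ faithful sets $A_i$. Indeed, we then have
\begin{align*}
    \hat\rho\le\sum_i\hat\rho(A_i)=\sum_i\rho(A_i)\le p\,\rho.
\end{align*}
If $\hat\rho=N$, then $\rho(A_i)=\hat\rho(A_i)=|A_i|$. The last claim follows from Proposition~\ref{prop:known}, applied with $A_i$ as the set of unknown edges.

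\medskip

(a) Number the unknown edges. For $\alpha\ne\beta$, write $\alpha\prec\beta$ if some walk traverses $\alpha$ and later $\beta$ and, in case some walk also traverses $\beta$ and later $\alpha$, the number of $\alpha$ is the smaller one. This is a strict partial order, in which any two distinct unknown edges on a common walk are comparable. A chain is traversed by a single walk, so it has at most $\ell$ elements.

As in Mirsky's theorem \cite{mirsky1971}, let the \emph{level} of $\alpha$ be the size of the longest chain ending at $\alpha$, and let $E_k$ be the set of edges of level $k$. Comparable edges have different levels. Hence $E_1,\dots,E_\ell$ are faithful by Lemma~\ref{lemma:faithful}(i).

\medskip

(b) In an acyclic network, the entries of $T$ are sums over paths. The only unknown gains in $u_\alpha$ are therefore those of edges $\beta\prec\alpha$, and the only ones in $v_\alpha$ are those of edges $\beta\succ\alpha$. Fix $k$, and let $H$ agree with $G'$ on the unknown edges of level at most $k$, and with $G$ elsewhere. Recall that $G$ and $G'$ share their known gains. For $\alpha\in E_k\cup E_{k+1}$, we get $u_\alpha(H)=u_\alpha(G')$ and $v_\alpha(H)=v_\alpha(G)$. So $E_k\cup E_{k+1}$ is faithful, and the levels can be merged in pairs.

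\medskip

(c) Let $A_1$ be the set of unknown edges with a measured head, $A_2$ the set of the other unknown edges with an excited tail, and $A_3$ the rest. An edge of $A_3$ has an unmeasured head and an unexcited tail. Neither node is hidden, so the head is excited and the tail is measured. The three sets are faithful by Lemma~\ref{lemma:faithful}(ii)--(iv).
\done

\textbf{Proof of Corollary \ref{corol:third}:}
Suppose that a hidden node $h$ is incident to an edge. Let $J=\evec_h\evec_h^\top$ and
\begin{align*}
    \Delta=(I-G)J-J(I-G')=JG'-GJ.
\end{align*}
This matrix is supported on the edges incident to $h$, which are unknown, and it is nonzero for almost all $(G,G')$. Since $CJ=0$ and $JB=0$,
\begin{align*}
    C\,T(G)\,\Delta\,T(G')B=CJ\,T(G')B-C\,T(G)JB=0.
\end{align*}
This contradicts decoupled identifiability. Theorem~\ref{thm:upper}(c) thus applies, and gives $N=\hat\rho\le3\rho$.
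\done

\subsection{Proofs of Section \ref{sec:lower}}

\textbf{Proof of Proposition \ref{prop:pattern}:}
Since $b$ is a source and $c$ is a sink, the column of $\hat K$ for a bypass $b\to c$ is the unit vector of row $(b,c)$. The column of a loop edge is supported on the rows $(b_i,c_j)$ formed from its group. By \eqref{eq:cross}, each such row belongs to that group or to $P$. After deleting the zero rows outside the pattern and reordering,
\begin{align} \label{eq:blocks}
    \hat K=\begin{bmatrix}I_{|P|}&*\\ 0&\operatorname{diag}(Q_1,\dots,Q_t)\end{bmatrix}.
\end{align}
The square block $Q_h$ has the pairs of $M_h$ as rows and the edges of its loop as columns. Thus $\rank\hat K=|P|+\sum_h\rank Q_h$.

Fix a group of size $s$, with block $Q$, and read indices modulo $s$. Let $x_k$ be the gain of $z_k\to z_{k+1}$ and let $\pi=x_1\cdots x_s$. Let $f_i\ne0$ and $g_i\ne0$ be the gains of $b_i\to z_i$ and $z_i\to c_i$. Write
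\begin{align*}
    x_{[i,j)}=x_ix_{i+1}\cdots x_{j-1}
\end{align*}
for the product along the path from $z_i$ to $z_j$, with $x_{[i,i)}=1$. Primes refer to $G'$. The transfer from $z_i$ to $z_j$ is $x_{[i,j)}/(1-\pi)$. The node $b_i$ feeds this loop only at $z_i$, and $c_i$ reads it only at $z_i$. The entry of $Q$ for the pair $(b_i,c_i)$ and the edge $z_k\to z_{k+1}$ is therefore
\begin{align} \label{eq:Q}
    Q_{ik}=\frac{f_ig_i}{(1-\pi)(1-\pi')}\ x'_{[i,k)}\ x_{[k+1,i)}.
\end{align}

Take all $x_k$ nonzero. If $x'=x$, the last two factors multiply to $\pi/x_k$, which does not depend on $i$. Then $Q$ has rank one, and so $\rho=|P|+t$.

If $x'=0$, then $Q$ is diagonal with nonzero diagonal entries. Hence $\det Q$ is a nonzero rational function of $(x,x')$, and $Q$ is generically invertible. This gives $\hat\rho=|P|+\sum_h|M_h|$, which is the number of unknown edges.
\done

\textbf{Proof of Theorem \ref{thm:sharp}:}
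A pair $(b,c)$ with $b\notin c$ belongs to exactly one group of \eqref{eq:subsets}, the one with $S=c\cup\{b\}$. For distinct $b,b'\in S$ we have $b\in S\setminus\{b'\}$, which is \eqref{eq:cross}. So \eqref{eq:subsets} is a pattern that covers $\cB\times\cC$, and its network has depth $\ell$. Proposition~\ref{prop:pattern} gives
\begin{align*}
    \hat\rho=N=m\binom m{\ell-1},\quad
    \rho=(\ell-1)\binom m{\ell-1}+\binom m\ell.
\end{align*}
Hence
\begin{align*}
    \frac\rho N=\frac{\ell-1}m+\frac{m-\ell+1}{\ell m}=\frac{m+(\ell-1)^2}{\ell m},
\end{align*}
which is \eqref{eq:ratio}.

Now let all gains be nonzero. A loop contributes $f_ig_jx_{[i,j)}/(1-\pi)$ to the transfer from $b_i$ to $c_j$. Choose a loop and two indices $i\ne j$. Multiply $x_i$ by $\lambda$ and $x_j$ by $1/\lambda$, where $\lambda\ne1$ is close to 1. This preserves $\pi$, so the only entries of $C\,TB$ that change are those of pairs in $P$. Small changes of the bypasses restore these entries. Hence no loop edge is locally identifiable.

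The product $x_{[i,j)}$ contains $x_i$ but not $x_j$, so it is multiplied by $\lambda$. The bypass $b_i\to c_j$ must therefore change. Every bypass $b\to c$ is of this form: pick $a\in\cB\setminus c$, and observe that the group of $S=c\cup\{a\}$ contains the distinct pairs $(b,S\setminus\{b\})$ and $(a,c)$. Hence no bypass is locally identifiable either.
\done

\textbf{Proof of Corollary \ref{corol:sqrt}:}
The upper bounds are Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:trivial}. In (a), the lower bound is $\hat\rho\ge\rho$ for $\ell=1$, and follows from \eqref{eq:ratio} with $m\to\infty$ for $\ell\ge2$. In (b), take $\ell=\lceil\sqrt m\,\rceil$. Then $2\le\ell\le m$ and $(\ell-1)^2<m$, so \eqref{eq:ratio} gives $\rho/\hat\rho<2/\ell\le2/\sqrt m$.
\done

\textbf{Proof of Theorem \ref{thm:poly}:}
Let $k\ge11$ and $s=\lfloor(8/7)^{k/2}\rfloor$, so that $s\ge2$. Draw subsets $S_1,\dots,S_s$ of $\{1,\dots,k\}$ independently and uniformly. For $i\ne j$, each position lies in $S_j\setminus S_i$ with probability $1/4$, independently of the others. The expectation of $2^{-|S_j\setminus S_i|}$ is thus $(3/4+1/8)^k=(7/8)^k$. We can therefore fix subsets such that
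\begin{align} \label{eq:random}
    \sum_{i\ne j}2^{-|S_j\setminus S_i|}\le s^2(7/8)^k\le1.
\end{align}

For each word $\gamma\in\{0,1\}^k$ and each $i$, define the labelled restrictions
\begin{align*}
    b_i(\gamma)=(i,\gamma|_{S_i}),\qquad c_i(\gamma)=(i,\gamma|_{\bar S_i}),
\end{align*}
where $\bar S_i$ is the complement of $S_i$. Let $\cB$ have one node for each distinct $b_i(\gamma)$, and let $\cC$ have one further node for each distinct $c_i(\gamma)$. Set
\begin{align*}
    M_\gamma&=\{(b_i(\gamma),c_i(\gamma)):1\le i\le s\},\\
    P&=\{(b_i(\gamma),c_j(\gamma)):i\ne j,\ \gamma\in\{0,1\}^k\}.
\end{align*}
The pair $(b_i(\gamma),c_i(\gamma))$ determines $i$ and $\gamma$, so the $2^k$ groups are disjoint and have size $s$. They are disjoint from $P$, whose pairs carry two different labels. Condition \eqref{eq:cross} holds by construction, so this is a pattern.

For fixed $i\ne j$, the pair $(b_i(\gamma),c_j(\gamma))$ does not depend on the bits of $\gamma$ in $S_j\setminus S_i$. It thus takes at most $2^{k-|S_j\setminus S_i|}$ values, and \eqref{eq:random} gives $|P|\le2^k$. By Proposition~\ref{prop:pattern}, $2^k\le\rho\le2^{k+1}$ and $N=\hat\rho\ge s2^k$. With $\theta=\frac12\log_2(8/7)=0.0963\ldots$, we have $s\ge\frac12 2^{\theta k}$, and so
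\begin{align*}
    \hat\rho\ \ge\ \tfrac12\,2^{(1+\theta)k}\ \ge\ \tfrac12(\rho/2)^{1+\theta}\ \ge\ \tfrac15\,\rho^{1.09}.
\end{align*}
\done

\subsection{Proofs of Section \ref{sec:discussion}}

\textbf{Proof of Proposition \ref{prop:special}:}
Take the network of a pattern, and replace the loop of each group of size $s$ by $s$ disjoint loops of two nodes. In the $i$-th of them, the first node has known edges from $b_i$ and to $c_i$. The second has known edges from $b_j$ and to $c_j$ for all $j\ne i$. The new network has depth 2. The form \eqref{eq:blocks} still holds, now with blocks $Q_h$ of size $s\times2s$.

Set all known gains to 1. In the two columns of $Q_h$ that belong to the $i$-th small loop, row $i$ is the first row of the $2\times2$ matrix given by \eqref{eq:Q} with $f=g=1$, and every other row is its second row. For $G'=G$, these two rows are equal and generically nonzero, so $Q_h$ has rank one. For generic $(G,G')$ they are independent, so the span of the two columns contains $\evec_i$. This holds for every $i$, so $Q_h$ has rank $s$.

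The two ranks are thus $|P|+t$ and $|P|+\sum_h|M_h|$, as in Proposition~\ref{prop:pattern}. By \eqref{eq:ratio}, their ratio is unbounded over the patterns \eqref{eq:subsets}.
\done

\textbf{Proof of Proposition \ref{prop:limit}:}
Suppose that a measured node $c$ belongs to $a_c$ pairs of $P$ and to $n_c\le m$ pairs of the pattern in total. By \eqref{eq:cross}, a group that involves $c$ has size at most $a_c+1$. The number $t$ is the sum, over all pairs in groups, of the inverse of the group size. Hence
\begin{align*}
    \rho&\ge\sum_c\Big(a_c+\frac{n_c-a_c}{a_c+1}\Big)\\
    &=\sum_c\Big(a_c+1+\frac{n_c+1}{a_c+1}-2\Big)\\
    &\ge\sum_c2\big(\sqrt{n_c+1}-1\big)
    =\sum_c\frac{2n_c}{\sqrt{n_c+1}+1}.
\end{align*}
The claim follows from $n_c\le m$ and $\sum_cn_c=\hat\rho$.
\done

\end{document}
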